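# The Exact Worst Case of Greedy $k$-LIS

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-LIS problem asks for $k$ disjoint increasing subsequences of maximum total length. The greedy algorithm removes a longest increasing subsequence $k$ times. Luo, Jin and Ye placed its worst-case ratio between $1-(1-\frac1k)^k$ and about $\frac34$. We prove that the worst-case ratio, as an infimum over permutations, is exactly $1-(1-\frac1k)^k$ for every $k$ and every tie-breaking rule. We also settle the corresponding open problem of Cáceres, Grigorjew, Jiamjitrak and Tomescu on antichains.

More generally, take any run of greedy set cover and any competing partition. We show that permutations reproduce the part sizes of both in a scaling limit. With the same construction, we show that greedy coloring of permutation graphs has worst-case ratio $\ln n-\Theta(\ln\ln n)$.

Finally, we give linear inequalities between the greedy chain lengths and the Greene–Kleitman shape. For general posets, these inequalities determine exactly which pairs of partitions occur as scaling limits.

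## 1 Introduction

Repeatedly extracting a longest increasing subsequence is the simplest way to cover a sequence by few increasing ones. Luo, Jin and Ye [1] showed that the first $k$ rounds collect at least a fraction $1-(1-\frac1k)^k$ of the optimum. They also gave inputs on which the fraction can be $\lceil\frac34k^2\rceil/k^2$. Their guarantee is the one that holds for arbitrary set systems.

Increasing subsequences are far from arbitrary sets. Two of them that share an element can exchange their tails, and their optimal unions are governed by Young tableaux. One may therefore hope that greedy does better on sequences. We show that it does not, and we describe which greedy outcomes are possible.

- For each fixed $k$, the guarantee of [1] is optimal on permutations, however ties are broken (Theorem 1).
- Up to rescaling and taking limits, permutations simulate greedy set cover against any competing partition (Theorem 6). We obtain the worst case of greedy on permutation graphs for sum coloring and minimum entropy coloring, and asymptotically for the number of colors (Theorem 7).
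- For general posets, one family of inequalities describes all scaling limits of the optimal and greedy values, for all $k$ at once (Theorem 9).

### 1.1 Description of the problems

A permutation is viewed as a poset, in which $x<y$ if $x$ precedes $y$ and is smaller. Its chains are the increasing subsequences, which are also the independent sets of its permutation graph.

> **Algorithm 1 (greedy).** While the poset is nonempty, remove a longest chain.

A *run* is an execution with some choice among ties. The lengths $\mu_1\ge\mu_2\ge\cdots$ of the removed chains form its *greedy shape* $\mu$. The same terms apply to any *set system*, by which we mean a family that is closed under subsets and covers its finite ground set.

Let $\Lambda_k$ be the largest size of a union of $k$ chains, and let $\lambda_k=\Lambda_k-\Lambda_{k-1}$. By Greene's theorem [4], $\lambda$ is a partition, called the *Greene–Kleitman shape*. For a permutation it is the Robinson–Schensted shape [3]. The ratio of a run for $k$-LIS is $(\mu_1+\dots+\mu_k)/\Lambda_k$. Partitions are padded with zeros when needed.

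### 1.2 Related work (about greedy chains)

The optimum $\Lambda_k$ can be computed in polynomial time. Greedy chain decompositions are nevertheless used as subroutines, for example for posets of small width [5] and for sorting under partial information [6].

The closest work is by Cáceres, Grigorjew, Jiamjitrak and Tomescu [2]. For every $k$ they give a general DAG on which greedy chains have ratio $1-(1-\frac1k)^k$. For antichains they obtain this only for $k=2,3$, and they leave $k>3$ open. Reversing a permutation exchanges chains and antichains, so a tight result for permutations must handle both cases. They also prove a lower bound of $\log_4 n\approx0.72\ln n$ on the ratio for the number of greedy chains or antichains.

### 1.3 Related work (about greedy set cover)

The following facts are known for general set systems on $n$ elements.

- The coverage ratio $1-(1-\frac1k)^k$ is tight [7].
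- The worst-case ratio for the number of sets is $\ln n-\ln\ln n+\Theta(1)$ [8].
- Greedy is within a factor $4$ for the objective $\sum_j j\mu_j$ [9, 14]. This is tight already for independent sets in general graphs [10].
- Greedy is within an additive $\log_2e$ for the entropy of the part sizes [11].

The part sizes in our examples come from this literature. Our task is to realize them inside an order, where transitivity creates many unintended chains.

## 2 The $k$-LIS problem

We use the theorem of Dushnik and Miller [12]: a finite poset comes from a permutation if and only if its incomparability graph has a transitive orientation. Such posets are closed under taking subposets, taking disjoint unions, and replacing an element by a chain.

**Theorem 1.** *For every $k\ge2$ and $\varepsilon>0$, there is a permutation that is a union of $k$ increasing subsequences and on which every greedy run has ratio at most $1-(1-\frac1k)^k+\varepsilon$.*

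Put $h=k-1$. For $0\le r\le h$, let $b_r=k^rh^{h-r}$ and $H_r=kb_r$. For $r\ge1$,
$$H_{r-1}=hb_r,\qquad H_r-H_{r-1}=b_r,\qquad b_r-b_{r-1}=b_{r-1}/h .$$
The theorem rests on the next lemma, which is proved in Sections 2.1 and 2.2.

**Lemma 2.** *For every $N$ there is a permutation of length $kNH_h$, whose entries have levels in $\{0,\dots,h\}$, with the following properties. The implied constants depend only on $k$.*

1. *It is a union of $k$ chains.*
2. *For $1\le r\le h$, the entries of level $r$ form a chain of length at least $NH_r-O(1)$.*
3. *For $0\le r\le h$, every chain has at most $NH_r+O(1)$ entries of level at most $r$.*

*Proof of Theorem 1.* Replace each entry of level $r$ by a chain of $M+r$ elements of that level. Constants may now depend on $M$, but not on $N$. The new permutation is a union of $k$ chains and has at least $MkNH_h$ elements.

Label the first $k$ rounds of a run by $r=h,h-1,\dots,0$. We claim that just before round $r$, only $O(1)$ elements of level above $r$ remain, and only $O(1)$ elements of level at most $r$ have been removed. This is clear for $r=h$.

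Suppose the claim holds for some $r\ge1$. By property 2, the chain removed in round $r$ has length at least $(M+r)NH_r-O(1)$. Let it meet $\alpha$ original entries of level $r$ and $\beta$ of lower level. By property 3, its length is at most
$$(M+r)(\alpha+\beta)-\beta+O(1)\le (M+r)NH_r-\beta+O(1).$$
Hence $\beta=O(1)$, and the chain contains all but $O(1)$ elements of level $r$. This proves the claim for $r-1$.

So each round $r\ge0$ removes at most $(M+h)NH_r+O(1)$ elements. As $N\to\infty$, the ratio is at most
$$\frac{M+h}{M}\cdot\frac1k\sum_{r=0}^{h}\frac{H_r}{H_h}+o(1)=\frac{M+h}{M}\Bigl(1-\bigl(1-\tfrac1k\bigr)^k\Bigr)+o(1).$$
Choose $M$ large, and then $N$ large. ∎

### 2.1 Proof (part I)

We start with $k$ parallel lines and insert $h$ zigzags, one after another. Greedy will remove them in the opposite order.

**Stages.** Stage $r$, for $0\le r\le h$, consists of the *points* $(c,x)$ with *line* $c\in\{1,\dots,k\}$ and *time* $x\in\mathbb Z$. A *cell* is an interval $[x,x+1]$ on a line $c$. Its bottom is $(c,x)$ and its top is $(c,x+1)$.

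**Zigzags.** In stage $r\ge1$, line $c$ carries the
$$\text{R-blocks }[(c-1)b_r,\;cb_r]+2H_r\mathbb Z\quad\text{and the}\quad\text{L-blocks }[-cb_r,\;-(c-1)b_r]+2H_r\mathbb Z .$$
The blocks of all the lines together tile the time axis. In time order they visit the lines $1,2,\dots,k,k,\dots,2,1$ periodically. Their cells, in this order, form the *zigzag* of stage $r$.

**Contraction.** The map $\pi$ from stage $r$ to stage $r-1$ acts on each line separately. It shrinks every block to a point, keeps the other cells at unit length, and sends time $0$ to time $-2b_{r-1}$. Each line has one block in every interval $[pH_r,(p+1)H_r]$, so
$$\pi(c,pH_r)=(c,\;pH_{r-1}-2b_{r-1})\qquad(p\in\mathbb Z).$$

**Levels.** Cells of stage $0$ have level $0$. In stage $r$, the zigzag cells have level $r$. The other cells correspond bijectively to the cells of stage $r-1$ and inherit their levels. Cells of a level $i\ge1$ also inherit the order of the zigzag of stage $i$.

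**The relation $\preceq$.** In stage $0$, let $(c,x)\preceq(c',x')$ mean $x\le x'$. In stage $r\ge1$, let it mean
$$x\le x'\quad\text{and}\quad\pi(c,x)\preceq\pi(c',x').$$
This is a preorder that contains the time order of each line. For cells, write $u\prec v$ if $\operatorname{top}(u)\preceq\operatorname{bottom}(v)$. This is a strict partial order.

**Symmetry.** The maps $(c,x)\mapsto(k+1-c,\,x+H_r)$ exchange R-blocks with L-blocks and commute with $\pi$. They therefore preserve levels and $\preceq$. In particular, stage $r$ has period $2H_r$.

**Proposition 3.** *In stage $h$, consecutive cells $u,v$ of any level $i\ge1$ satisfy $u\prec v$.*

*Proof of Lemma 2.* Order the cells of stage $h$ by the transitive closure of those relations $u\prec v$ in which $u,v$ lie on the same line or on adjacent lines. Every line is a chain. By Proposition 3, so is every level $i\ge1$.

Orient each incomparable pair from the smaller line to the larger. Let $u,v,w$ lie on lines $c<c'<c''$, and suppose $u<w$. A sequence of generating relations from $u$ to $w$ passes through a cell $v'$ of line $c'$. If $v'\le v$ then $u<v$, and otherwise $v<w$. The case $w<u$ is symmetric. Thus the orientation is transitive, and the cells with times in $[0,NH_h]$ induce the poset of a permutation.

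By periodicity, the image of this window in stage $r$ is, on each line, an interval whose ends are within $O(1)$ of $0$ and $NH_r$. This gives property 2. In any chain, the cells of level at most $r$ map to cells of stage $r$ with nonoverlapping time intervals. This gives property 3. ∎

### 2.2 Proof (part II)

It remains to prove Proposition 3. Consecutive cells on the same line need no argument. By symmetry, it suffices to treat the *basic jump* of each level $i$ from line $c$ to line $c+1$. This is the pair of zigzag cells that meet at time $cb_i$ in stage $i$.

Fix $c\in\{1,\dots,h\}$ and put $a=c-1$. Since $c\le h$,
$$cb_r-2b_{r-1}\le ab_{r-1}.\tag{1}$$
We will confine the basic jumps from line $c$ to an interval ending at a time $q_r$. Define $q_1=(c+1)b_1$ and, for $r\ge2$,
$$q_r=q_{r-1}+2b_{r-1}+\begin{cases}2b_r&\text{if }q_{r-1}>2H_{r-1}-ab_r-2b_{r-1},\\ b_r&\text{otherwise.}\end{cases}$$
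Induction using (1) gives $q_r\ge(c+1)b_r$. The next proposition says that this interval always leaves room for the next zigzag.

**Proposition 4.** *For $2\le r\le h$, we have $q_{r-1}\le 2H_{r-1}+ab_r-2b_{r-1}$.*

*Proof.* Put $F_r=2H_r-2b_r-q_r$. We must show $F_{r-1}+ab_r\ge0$. The recursion says that $F_i=F_{i-1}-2b_i$ if $F_{i-1}<ab_i$, and $F_i=F_{i-1}-b_i$ otherwise. Let
$$B=F_1+H_1=(3h-a-1)b_1\ge(3h-a)b_0,$$
where the inequality uses $3h-a\ge h+1$.

We may assume $F_{r-1}<ab_r$. Let $i\in\{2,\dots,r\}$ be least with $F_{i-1}<ab_i$. Then $F_{i-1}=B-H_{i-1}=B-hb_i$, so $b_i>B/(h+a)$. Moreover,
$$F_{r-1}\ge F_{i-1}-2(H_{r-1}-H_{i-1})=B+hb_i-2hb_r .$$
Since $b_r\le(1+\frac1h)^hb_0<eb_0$, it follows that
$$F_{r-1}+ab_r\ge\Bigl(\frac{(3h-a)(2h+a)}{h+a}-e(2h-a)\Bigr)b_0 .$$
The right side is positive. Indeed, with $\xi=a/h\in[0,1)$,
$$\frac{(3-\xi)(2+\xi)}{(1+\xi)(2-\xi)}=1+\frac4{2+\xi-\xi^2}\ge\frac{25}9>e.\qquad∎$$

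**Proposition 5.** *For $1\le r\le h$ and $1\le c\le h$, the following hold in stage $r$.*

1. *$(c+1,x)\preceq(c,x)$ whenever $q_r\le x\le2H_r+ab_r$.*
2. *$(c+1,x)\preceq(c,x+b_r)$ and $(c,x)\preceq(c+1,x+b_r)$ for all $x$.*
3. *Every basic jump $(u,v)$ from line $c$ satisfies $u\prec v$, and $\operatorname{top}(u)$ has time in $[cb_r,q_r]$.*

*Proof.* We use induction on $r$. For $r=1$, each relation needed in stage $0$ holds simply because the times are in order.

Write $b=b_r$ and $g=2b_{r-1}$. The time of $\pi(c,x)$ is
$$\pi_c(x)=x-g-d_c(x),$$
where $d_c(x)$ is the signed length of the blocks of line $c$ between $0$ and $x$. The first three blocks of line $c$ after time $0$ have types R, L, R. Their images are
$$ab-g,\qquad 2H_{r-1}-ab-g,\qquad 2H_{r-1}+ab-g.\tag{2}$$
For line $c+1$, replace $a$ by $c$ in (2).

For $r\ge2$, the time $q_{r-1}$ exceeds the first number in (2), by (1). It is at most the third, by Proposition 4. The definition of $q_r$ thus makes it the least $x$ with $\pi_c(x)=q_{r-1}$.

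By Proposition 4 and (1), the interval $2H_{r-1}+[ab-g,\,cb-g]$ lies in the range of part 1 for stage $r-1$. Periodicity gives, in stage $r-1$,
$$(c+1,w)\preceq(c,w)\quad\text{for all }w\in[ab-g,\;cb-g].\tag{3}$$

*Part 1.* In the stated range, both lines have completed their first R-block and have not entered their second. The L-block of line $c+1$ precedes that of line $c$. Hence $\pi_{c+1}(x)\le\pi_c(x)$. For $r\ge2$, we also have $q_{r-1}\le\pi_c(x)\le2H_{r-1}+ab-g$. By (1) and induction,
$$(c+1,\pi_{c+1}(x))\preceq(c+1,\pi_c(x))\preceq(c,\pi_c(x)).$$

*Part 2.* By symmetry it is enough to prove the first relation. Put $y=\pi_{c+1}(x)$ and $y'=\pi_c(x+b)$. Relative to line $c$, the L-blocks of line $c+1$ are earlier by $b$ and its R-blocks are later by $b$. Therefore
$$y'-y=b-\bigl(\text{length of the R-blocks of line }c\text{ inside }[x-b,x+b]\bigr).$$
If this length is zero, then $y'\ge y+b_{r-1}$, and part 2 for stage $r-1$ applies.

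Otherwise the interval overlaps exactly one R-block, and by periodicity we may take it to be $[ab,cb]$. Then $y\le y'$. Also $x+b>ab$ gives $y'\ge ab-g$, and $x<(c+1)b$ gives $y\le cb-g$. So some integer $w$ lies in both $[y,y']$ and the interval in (3). Hence
$$(c+1,y)\preceq(c+1,w)\preceq(c,w)\preceq(c,y').$$

*Part 3.* The jump of level $r$ joins $(c,cb)$ to $(c+1,cb)$. The images of these points are $(c,ab-g)$ and $(c+1,cb-g)$. They are related by part 2 for stage $r-1$, because $b\ge b_{r-1}$.

Now let $(u,v)$ have level below $r$. Let $y$ and $y'$ be the times of $\operatorname{top}(\pi u)$ and $\operatorname{bottom}(\pi v)$. By induction and (1),
$$\pi u\prec\pi v,\qquad cb-g<y\le y',\qquad y\le q_{r-1}.$$
So $u$ and $v$ both come after the first R-block of their lines. The top of $u$ is the least preimage of $y$, so its time lies in $[cb,q_r]$. In particular, only one or two blocks of line $c$ lie between time $0$ and $u$.

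If there are two, the L-block of line $c$ has image below $y$. The L-block of line $c+1$ has a still smaller image, so it precedes $v$. In both cases, at least as many blocks lie between time $0$ and $v$ as between time $0$ and $u$. The time of $\operatorname{top}(u)$ is therefore at most that of $\operatorname{bottom}(v)$, and $u\prec v$. ∎

Part 3 with $r=h$ proves Proposition 3 and completes the proof of Theorem 1.

### 2.3 An exact example for antichains

Reversing the permutations of Theorem 1 shows that $1-(1-\frac1k)^k$ is also the worst-case ratio for $k$ greedy antichains. In general posets this value is even attained, as asked in [2].

Let $[k]=\{1,\dots,k\}$. On $[k]\times[k]^k$, set $(c,v)<(c',v')$ if $c<c'$ and, for every $i$, $v_i\le c$ implies $v'_i<c'$. The $k$ layers with fixed $c$ are antichains and cover the poset. Each set $A_j=\{(c,v):v_j=c\}$ is also an antichain.

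After $A_1,\dots,A_{j-1}$ are removed, the remainder splits into chains of size $k$ as follows. Fix $v_i$ for $i\ge j$ and $g_i\in[k-1]$ for $i<j$. Let $c$ vary, and for $i<j$ take $v_i$ to be the $g_i$-th smallest element of $[k]\setminus\{c\}$. Each of these chains meets $A_j$ exactly once. So greedy may take the rest of $A_j$ in round $j$, which removes exactly a fraction $1/k$ of what remains.

## 3 Simulating greedy set cover

Identify a partition $\alpha$ with the function $\alpha(x)=\alpha_{\lceil x\rceil}$ on $(0,\infty)$. A sequence of pairs $(\alpha^{(i)},\beta^{(i)})$ *scales to* $(\alpha,\beta)$ if there are $K_i,L_i\to\infty$ such that
$$\alpha^{(i)}(K_ix)/L_i\to\alpha(x)\quad\text{and}\quad\beta^{(i)}(K_ix)/L_i\to\beta(x)\quad\text{in }L^1 .$$

**Theorem 6.** *Let $\mu,\nu$ be partitions of the same integer. The following are equivalent.*

- *(a) $\sum_{l\ge j}\mu_l\le\sum_i\min(\nu_i,\mu_j)$ for every $j$.*
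- *(b) Some set system has a greedy run of shape $\mu$ and a partition into members of sizes $\nu$.*
- *(c) There are permutations, each with a partition into increasing subsequences, for which the pairs (greedy shape, part sizes) scale to $(\mu,\nu)$. On each of them, all greedy runs have the same shape.*

**Theorem 7.** *For every tie-breaking rule, Algorithm 1 on permutation graphs has the following worst-case behavior.*

1. *Its ratio for the number of colors on $n$ vertices is $\ln n-\Theta(\ln\ln n)$.*
2. *The supremum of its ratio for sum coloring is $4$.*
3. *The supremum of its additive error for minimum entropy coloring is $\log_2e$.*

Both theorems follow from one lemma, proved in Section 3.1. Like the example in [1], it uses two families of parallel lines in a grid, here with weights.

**Lemma 8.** *Let $a_1\ge\dots\ge a_m$ and $d$ be positive integers such that $S_j:=a_j+\dots+a_m<da_j$ for all $j$. For all $N>2m$ and $T\ge1$, there is a permutation with two properties.*

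1. *Every greedy shape consists of $T$ parts equal to $a_j(N-2j)$ for each $j$.*
2. *It splits into at most $N+dT$ chains, each of length at most $S_1\lceil N/d\rceil$.*

*Proof of Theorem 6.* Before round $j$, a member of size $\nu_i$ has at most $\min(\nu_i,\mu_j)$ elements left. Thus (b) implies (a).

For the same reason, each pair $(\mu',\nu')$ in (c) satisfies $\sum_{\mu'_l\le s}\mu'_l\le\sum_i\min(\nu'_i,s)$ for all $s\ge0$. Take $s=(\mu_j+\delta)L$, pass to the limit, and let $\delta\downarrow0$. Thus (c) implies (a).

Now assume (a). We choose integers $w_{ij}\ge0$ with
$$\sum_iw_{ij}=\mu_j,\qquad\sum_{l\ge j}w_{il}\le\min(\nu_i,\mu_j).$$
Do this in decreasing order of $j$. The bounds $\min(\nu_i,\mu_j)$ never shrink along the way, and (a) says that their unused total is at least $\mu_j$. Since $\mu$ and $\nu$ have the same size, $\sum_jw_{ij}=\nu_i$ for every $i$.

Put $w_{ij}$ elements in position $(i,j)$ of an array, and take all subsets of its rows and of its columns. Greedy may remove the columns in order, which proves (b).

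For (c), let $D$ be a large common multiple of the parts of $\mu$. For each $i$, apply Lemma 8 to the list that has $Dw_{ij}/\mu_j$ copies of $\mu_j$ for each $j$. Use $d=D+1$ and $N=T=D^2$. A tail starting at a copy of $\mu_j$ sums to at most $D\mu_j$, so the hypothesis holds. The list has $O(D)$ terms and sum $D\nu_i$.

Take the disjoint union of these posets, and put $K=DT$ and $L=N$. Greedy acts on each of them separately. For each $j$, it produces $K$ chains of length $(1-o(1))\mu_jL$. The $i$-th poset has $(1-o(1))\nu_iKL$ elements. It splits into at most $(1+o(1))K$ chains of length at most $(1+o(1))\nu_iL$. Hence the pairs scale to $(\mu,\nu)$ as $D\to\infty$. ∎

*Proof of Theorem 7.* The upper bounds are those of Section 1.3.

For part 1, let $n$ be large, $d=\lceil\ln n\rceil$ and $S_1=\lfloor n/(9d^4)\rfloor$. As in the classical examples [8], set $a_j=\lfloor S_j/d\rfloor+1$ and $S_{j+1}=S_j-a_j$ until $S_{m+1}=0$. Then
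$$S_{j+1}\le(1-\tfrac1d)S_j,\qquad S_{j+1}+d\ge(1-\tfrac1d)(S_j+d).$$
Consequently $(d-1)\ln(S_1/d)\le m\le d^2+1$.

Apply Lemma 8 with $N=T=2m+1\le3d^2$. The permutation has length at most $S_1NT\le n$. Appending an increasing run of new maxima brings the length to $n$ and changes neither the greedy nor the optimal number of colors. The ratio is at least
$$\frac{mT}{N+dT}=\frac m{d+1}\ge\ln n-5\ln\ln n-O(1).$$

For parts 2 and 3, the partitions built for Theorem 6(c) have $O(K)$ parts of size $O(L)$. So the ratio of their sum coloring costs tends to
$$\frac{\sum_j(j-\frac12)\mu_j}{\sum_i(i-\frac12)\nu_i}.$$
This is at least $\sum_jj\mu_j/\sum_ii\nu_i$ whenever the latter is at least $1$. The examples of [10] now give part 2.

Likewise, the difference of the two entropies tends to that of $\mu$ and $\nu$. Let $\nu$ have $p!$ parts equal to $p$, and let $\mu$ have $p!/s$ parts equal to $s$ for each $s\le p$. Condition (a) holds. The difference is $\log_2p-\frac1p\log_2p!$, which tends to $\log_2e$. ∎

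### 3.1 Proof of Lemma 8

The *rows* are the pairs $(t,j)$ with $0\le t<T$ and $1\le j\le m$, in lexicographic order. Row $(t,j)$ has a cell in each *column* $x\in\mathbb Z$ with
$$1\le x+dt\le N-2j .$$
Give the cells the product order of rows and columns, and replace each cell of row $(t,j)$ by a chain of $a_j$ elements. This poset comes from a permutation. There are at most $N+dT$ nonempty columns, and each meets at most $\lceil N/d\rceil$ values of $t$. This proves property 2.

Suppose that only whole rows have been removed so far. Let $j$ be the least second index among the remaining rows. Consider a chain that starts in row $(t,i)$ and ends in row $(t',i')$.

The chain meets at most $N-2i'-d(t'-t)$ columns, and its first cell in each column has at most $a_j$ elements. Each of its other cells is its first cell in some row after $(t,i)$. These other cells therefore have at most $(t'-t)S_j+(i'-j)a_j$ elements in total. The length of the chain is at most
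$$a_j(N-2j)-(i'-j)a_j-(t'-t)(da_j-S_j).$$
A remaining row of index $j$ has length $a_j(N-2j)$. To match it, the chain needs $t'=t$ and $i'=j$, and hence $i=j$. Thus the longest chains are exactly the remaining rows of index $j$. Property 1 follows by induction. ∎

## 4 Greedy shapes and Greene–Kleitman shapes

Theorem 6 compares greedy with a single partition. The optimal $k$-chain solutions for different $k$ need not come from a single partition. We now compare greedy with all of them at once.

**Theorem 9.** *The Greene–Kleitman shape $\lambda$ of a finite poset and each of its greedy shapes $\mu$ satisfy*
$$\mu_j+\dots+\mu_{j+l-1}\le k\mu_j+\lambda_{k+1}+\dots+\lambda_{k+l}\qquad(j,l\ge1,\ k\ge0).\tag{4}$$
*Moreover, two partitions $\lambda,\mu$ of the same integer satisfy (4) if and only if there are finite posets, each with a chosen greedy run, whose pairs of shapes scale to $(\lambda,\mu)$.*

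The case $j=1$, $k=0$ says that greedy never beats the optimum. For large $l$, (4) becomes $\Lambda_k\le\mu_1+\dots+\mu_{j-1}+k\mu_j$, the inequality used in [1].

These two cases do not imply the others. The pair $\lambda=(32,32,1,1,1,1)$, $\mu=(32,16,8,4,4,4)$ satisfies both, but violates (4) at $(j,l,k)=(4,3,2)$.

### 4.1 Proof (part I)

Take $k$ chains that cover $\Lambda_k$ elements. Together they contain at most $k\mu_j$ of the elements removed in rounds $j,\dots,j+l-1$. Adding the $l$ chains of those rounds covers at most $\Lambda_{k+l}-\Lambda_k$ further elements. This proves (4).

The inequalities pass to scaling limits. Apply them with the indices $\lceil(j-1+\delta)K\rceil$, $\lceil lK\rceil$ and $\lceil kK\rceil$. Monotone functions that converge in $L^1$ converge at each continuity point of the limit. So we may take the limit and then let $\delta\downarrow0$.

For the converse, let $\lambda,\mu$ be partitions of $n$ that satisfy (4), and let $\mu$ have $m$ parts. Put
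$$\Lambda_k=\sum_{i\le k}\lambda_i,\qquad D(t)=\sum_i\min(\lambda_i,t).$$
Let $E_j=\{(j,p):1\le p\le\mu_j\}$, $Y_j=E_j\cup\dots\cup E_m$, and $E=Y_1$. We first choose sets $X_k$ that will be the optimal solutions, and sets $Z_t$ that will certify their optimality.

**Lemma 10.** *There are subsets $X_k$ ($k\ge0$) and $Z_t$ ($1\le t\le\lambda_1$) of $E$ with $|X_k|=\Lambda_k$ and $|Z_t|=D(t)$, such that for all $j,k,t$,*
$$|X_k\cap Y_j|\le k\mu_j,\qquad|X_k\cap Z_t|\le kt,\qquad|E_j\cap Z_t|\le t .$$

*Proof.* For $J\subseteq[m]$, let
$$f_k(J)=\min_{A\subseteq J}\Bigl(\sum_{j\in J\setminus A}\mu_j+\Lambda_{k+|A|}-\Lambda_k\Bigr).$$
The function $A\mapsto\Lambda_{k+|A|}-\Lambda_k$ is nondecreasing and submodular. So is $f_k$, which is the rank function of the corresponding polymatroid restricted to $z\le\mu$ [13].

Put $R_j=|Y_j|$ and $R_{m+1}=0$. For $1\le j\le m+1$, define
$$U_j(k)=\Lambda_k+f_k(\{j,\dots,m\})=\min_{0\le l\le m+1-j}(R_{j+l}+\Lambda_{k+l}).$$
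Let $z_j(k)=U_j(k)-U_{j+1}(k)\ge0$. Submodularity gives $\sum_{j\in J}z_j(k)\le f_k(J)$. Hence
$$z_j(k)\le\mu_j,\qquad\sum_{j\in J}z_j(k)\le\Lambda_{k+|J|}-\Lambda_k.\tag{5}$$

Set $X_k=\{(j,p)\in E:p>z_j(k)\}$. By (4),
$$|Y_j\setminus X_k|=U_j(k)-\Lambda_k\ge R_j-k\mu_j ,$$
so $|X_k\cap Y_j|\le k\mu_j$. The case $j=1$, $k=0$ of (4) gives $R_{1+l}+\Lambda_l\ge n$ for all $l\le m$. Thus $U_1(k)=n$, and $|X_k|=\Lambda_k$.

We next show $X_k\subseteq X_{k+1}$. Observe that
$$U_j(k)=\min\bigl(R_j+\Lambda_k,\;U_{j+1}(k+1)\bigr).$$
If the first term attains the minimum, then $z_j(k)\ge\mu_j\ge z_j(k+1)$. Otherwise $U_j(k)=U_{j+1}(k+1)=R_{j+l}+\Lambda_{k+l}$ for some $l\ge1$. Concavity of $\Lambda$ then gives
$$U_j(k+1)+U_{j+1}(k)\le2R_{j+l}+\Lambda_{k+l+1}+\Lambda_{k+l-1}\le U_j(k)+U_{j+1}(k+1).$$
Again $z_j(k+1)\le z_j(k)$.

Finally, fix $t$ and let $W_k=\{(j,p)\in E:p\le t\}\setminus X_k$. These sets decrease to $\varnothing$. If exactly $l$ of the numbers $z_j(k)$ exceed $t$, then (5) gives
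$$|W_k|\ge lt+n-\Lambda_{k+l}\ge D(t)-kt .$$
In particular $|W_0|\ge D(t)$. Choose $Z_t\subseteq W_0$ of size $D(t)$, comparable under inclusion with every $W_k$. Then $|E_j\cap Z_t|\le t$, and
$$|X_k\cap Z_t|=\max\bigl(0,\,D(t)-|W_k|\bigr)\le kt.\qquad∎$$

### 4.2 Proof (part II)

We now turn these sets into a poset.

**The ambient order.** Let $\mathcal Y$ be the list of all the $Y_j$ and $Z_t$. Define $\tau\in\mathbb Z^{\mathcal Y}$ by $\tau_{Y_j}=\mu_j$ and $\tau_{Z_t}=t$. For $\eta\in E$, let $\chi(\eta)\in\{0,1\}^{\mathcal Y}$ record which sets contain $\eta$. Order $E\times\mathbb Z^{\mathcal Y}$ by
$$(\eta,u)<(\eta',u')\iff u+\chi(\eta)\le u'\text{ coordinatewise}.$$
This is a strict order because $\chi(\eta)\ne0$. Call $\eta$ the *type* of $(\eta,u)$. In any chain, the elements with type in $Y\in\mathcal Y$ have distinct $Y$-coordinates.

**Periodic chains.** Give each $E_j$ cost $1$, and give $X_k$ cost $k$ for $k\ge1$. By Lemma 10 and the monotonicity of $\mu$, each such set $X=\{\eta_1,\dots,\eta_p\}$ of cost $\kappa$ satisfies $\sum_i\chi(\eta_i)\le\kappa\tau$. With this listing of $X$ fixed,
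$$C(X,u)=\bigl\{(\eta_i,\;u+\chi(\eta_1)+\dots+\chi(\eta_{i-1})+s\kappa\tau):i\le p,\ s\in\mathbb Z\bigr\}$$
is therefore a chain for every $u$.

**The finite poset.** For a large integer $\rho$, put $L=\rho^2$ and $\Gamma=\rho+1$. Let $V$ consist of the integer vectors $v$ with $0\le v_{Y_1}<\mu_1$ and all other coordinates in $[0,\rho)$. Put $K=|V|$.

For $j\in[m]$ and $v\in V$, let $P_{j,v}$ be the part of $C(E_j,v)$ whose $Y_j$-coordinate lies in
$$I_j=[\,\mu_jj\Gamma,\ \mu_j(L-j\Gamma)\,).$$
These chains are disjoint. Let $P$ be their union, with the induced order.

**The greedy shape.** The chain $P_{j,v}$ has exactly one element for each integer of $I_j$. For any element of $P$, the ratios $u_Y/\tau_Y$ differ from each other by less than $\Gamma$. Hence every element of $P$ with type in $Y_j$ has its $Y_j$-coordinate in $I_j$.

So, once the types outside $Y_j$ are gone, each remaining $P_{j,v}$ is a longest chain. There is thus a greedy run with $K$ parts equal to $\mu_j(L-2j\Gamma)$ for each $j$. Its rescaled shape converges to $\mu$ as $\rho\to\infty$.

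**The Greene–Kleitman shape.** Let $Q=\{v+s\tau:v\in V,\ 0\le s<L\}$, a set of size $KL$. Every integer vector can be written uniquely as $v+s\tau$ with $s\in\mathbb Z$ and $0\le v_{Y_1}<\mu_1$. A fixed translation changes $s$ and $v$ by $O(1)$, so it changes $Q$ in only $o(KL)$ points. It follows that $P$ and $E\times Q$ differ in $o(KL)$ elements.

The $kK$ chains $C(X_k,v+i\tau)$, for $v\in V$ and $0\le i<k$, cover a fixed translate of $Q$ in each type of $X_k$. Hence
$$\Lambda_{kK}(P)\ge(\Lambda_k-o(1))KL.\tag{6}$$

For an upper bound, let $x\in[k,k+1]$ and $t=\lambda_{k+1}\ge1$. Every chain has at most $tL+O(\rho)$ elements with type in $Z_t$. The other types account for $(n-D(t)+o(1))KL$ elements of $P$, and $n-D(t)=\Lambda_k-kt$. Therefore
$$\Lambda_{\lfloor xK\rfloor}(P)\le\bigl(\Lambda_k+(x-k)\lambda_{k+1}+o(1)\bigr)KL.\tag{7}$$
If $\lambda_{k+1}=0$, then (7) follows from $|P|\le nKL$.

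By (6), (7) and concavity, the rescaled function $\Lambda(P)$ converges to the linear interpolation of $\Lambda$. Derivatives of convergent concave functions converge almost everywhere. Since also $|P|/(KL)\to n$, the rescaled shapes converge to $\lambda$ in $L^1$. This proves Theorem 9. ∎

## 5 Summary & future work

The guarantee of Luo, Jin and Ye for greedy $k$-LIS is optimal for every $k$. In the scaling limit, permutations allow the same comparisons between greedy and a competing partition as arbitrary set systems do. For posets, the inequalities (4) give the complete asymptotic relation between greedy shapes and Greene–Kleitman shapes.

The posets built in Section 4.2 need not come from permutations. This leaves a question about Young tableaux: is every pair satisfying (4) a scaling limit of the Robinson–Schensted and greedy shapes of permutations?
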